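# Stability and Exact Recovery of the $l_0$-MCC Algorithm with Reused Data at Step Sizes Far Beyond $2/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$-MCC algorithm recovers a $K$-sparse signal of length $N$ by cycling through $M$ corrupted measurements. Its known stability conditions require $\mu\sigma_a^2<2/N$, where $\mu$ is the step size and $\sigma_a^2$ is the variance of the sensing entries. They also treat reused rows as fresh samples. We analyze the recursion with its actual data reuse. First, we show that the iterates are bounded at every step size. Second, for Gaussian or Rademacher matrices with $M\gtrsim K\log N$, we prove an error bound that holds at all iterations, tolerates a constant fraction of arbitrary outliers, and allows
$$\mu\sigma_a^2\lesssim\min\{(NK\log^3N)^{-1/2},\ \sqrt K/N\}.$$
With annealing, the iterates converge linearly to the exact signal when outliers are the only noise. The second term is inactive for $K\ge\sqrt N$, and it can be dropped for all $K$ if the zero attractor is clipped. Third, we show that the order $(NK)^{-1/2}$ in this guarantee is optimal up to the logarithmic factor.

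## I. Introduction

Robust compressive sensing (CS) asks for a sparse vector from few linear measurements, some of which are grossly wrong. Convex programs can tolerate a constant fraction of such errors [1], and so can hard thresholding methods that use all measurements in each step [2], [3]. Adaptive filters are a simpler alternative that reads one row per step. Jin, Gu and Mei [4] used the $l_0$-LMS filter in this way. He, Wang, Wang, Cao and Chen [5] replaced its quadratic cost by the maximum correntropy criterion (MCC) and obtained the $l_0$-MCC algorithm.

The main theoretical result of [5] gives the mean-square stability conditions
$$\mu\sigma_a^2<\frac2N,\qquad \mu\sigma_a^2<\frac{2}{N+4+v_{\max}^2/(4\sigma^2)},\qquad \mu\sigma_a^2<\frac2{N+2}.\tag{1}$$
These apply, respectively, to Rademacher matrices with finite-variance noise, Gaussian matrices with bounded noise, and Gaussian matrices with Gaussian noise. The derivation takes the current row to be independent of the current estimate, which fails after the first pass through the data. The resulting steady-state formula is implicit and does not show that the signal is recovered.

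Several related results concern step sizes or data reuse. Ma et al. [6] give an approximate stability condition for other sparse MCC filters. For diffusion $l_0$-LMS, [7] handles reuse through a spectral condition on the linear part of the recursion. Hu and Chklovskii [8] obtain a step-size condition of order $1/K$ in a steady-state analysis of a different, Bregman-type filter on streaming data. The closest recovery result we know is that of Jeong and Needell [9] on Kaczmarz iterations with periodic hard thresholding. They allow large steps for orthogonal rows. For sub-Gaussian rows they use small inner steps followed by an extrapolation, and their error bound grows with the size of the outliers.

We prove three results for $l_0$-MCC with reused data.

1. **Boundedness needs no condition on $\mu$** (Theorem 1).
2. **Accurate recovery holds far beyond (1)** (Theorem 2, the main result). For $K=N^a$ with $0<a<1$, the step size can exceed (1) by the factor $N^{\min(a,1-a)/2}$, up to logarithms. No noise moments are needed.
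3. **The guarantee cannot extend beyond order $(NK)^{-1/2}$** (Theorem 3), whatever the regularization parameter.

The analysis in [5] bounds the zero attractor as a disturbance. In our analysis it is the source of stability, because it makes most coordinates forget a row before that row is used again.

Sections II and III fix the model and the algorithms. Section IV contains the stability analysis, Section V applies it to specific noise models, and Section VI concludes. The probabilistic estimates are in the appendices.

## II. Backgrounds

### A. Compressive sensing

We observe
$$y=\Phi x+v,\qquad \Phi=[\phi(0)\ \cdots\ \phi(M-1)]^T\in\mathbb R^{M\times N},$$
where $x$ has support $\Lambda$ with $|\Lambda|\le K$, and $N\ge3$. Reusing the data means that $\phi(i)$, $y(i)$ and $v(i)$ are extended to all integers $i$ with period $M$. We call $\Phi$ *Gaussian* or *Rademacher* if its entries are i.i.d. $\mathcal N(0,\sigma_a^2)$ or i.i.d. uniform on $\{\pm\sigma_a\}$.

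### B. Correntropy

For a Gaussian kernel of width $\sigma$, the MCC gradient depends on a residual $e$ through
$$\psi_\sigma(e)=e\exp\!\big(-e^2/(2\sigma^2)\big).$$
This function is odd, and differentiation gives
$$|\psi_\sigma|\le\sigma,\qquad |\partial_e\psi_\sigma|\le1,\qquad|\partial_\sigma\psi_\sigma|\le2.\tag{2}$$

## III. MCC based algorithms for compressive sensing

### A. $l_0$-MCC algorithm

Starting from $w(0)=0$, the algorithm of [5] computes
$$w(i+1)=w(i)+\mu p(i)\phi(i)+\mu\lambda(i)z_\beta(w(i)),\qquad p(i)=\psi_{\sigma(i)}\big(y(i)-\phi^T(i)w(i)\big).\tag{3}$$
The attractor $z_\beta(a)=-\beta\,\mathrm{sgn}(a)(1-\beta|a|)_+$ acts on each coordinate. We run (3) without a stopping rule. The parameters $\sigma(i)>0$ and $\lambda(i)\ge0$ may be constant, as in the analysis of [5], or annealed. The attractor moves each coordinate by at most
$$\rho(i)=\mu\lambda(i)\beta .$$

### B. Mini-batch and clipped versions

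The MB-$l_0$-MCC algorithm of [5] replaces $p(i)\phi(i)$ by the sum of such terms over $S$ selected rows.

The attractor in (3) can push a small coordinate past zero. In the *clipped* version it stops at zero, so it moves $w_m(i)$ by $\min\{|w_m(i)|,\ \rho(i)(1-\beta|w_m(i)|)_+\}$. This is the truncation device of Langford, Li and Zhang [10]. All results below cover both the original and the clipped attractor.

## IV. Stability analysis of $l_0$-MCC

### A. Boundedness at every step size

We use a theorem of Aharoni, Duchet and Wajnryb [11] and Meshulam [12], in the relaxed form proved by Bauschke and Tung [13]:

> For each finite family of affine hyperplanes in $\mathbb R^N$ there is $\Gamma<\infty$ with the following property. If every $z_{j+1}$ lies on the segment from $z_j$ to its orthogonal projection onto some member of the family, then $\|z_j\|\le\|z_0\|+\Gamma$ for all $j$.

**Theorem 1.** *Let $\Phi$ be any matrix with nonzero rows. There is $\Gamma(\Phi)<\infty$ such that, for all $y$, all $\mu,\beta>0$, all $\sigma(i)\le\bar\sigma$ and $\lambda(i)\le\bar\lambda$, and every sequence of batches of size $S\ge1$,*
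$$\sup_i\|w(i)\|\le\Gamma(\Phi)\,b,\qquad b=\max_j\frac{|y(j)|}{\|\phi(j)\|}+\mu S\bar\sigma\max_j\|\phi(j)\|+\mu\bar\lambda\beta N .$$

*Proof.* Let $\mathcal A$ consist of the normalized rows, the coordinate vectors, and their negatives. Write $b=b_1+b_2$, where $b_1$ is the first term of $b$.

Each update is a sum $\sum_lt_la_l$ with $a_l\in\mathcal A$, $t_l>0$ and $\sum_lt_l\le b_2$. A data term points toward the hyperplane $\phi^T(j)w=y(j)$, so it has $a_l^Tw(i)\le b_1$. An attraction term has $a_l^Tw(i)\le0$.

Add the terms one at a time. After adding $t_la_l$, the current point $z$ satisfies $a_l^Tz\le b$. It therefore lies between the previous point and the projection of that point onto $\{a_l^Tz=b\}$. Divide by $b$ and apply the quoted theorem to the hyperplanes $\{a^Tz=1\}$, $a\in\mathcal A$. ∎

*Remark 1:* There are finitely many Rademacher matrices of a given size. Hence, for Rademacher $\Phi$ and finite-variance noise, $E\sup_i\|w(i)-x\|^2<\infty$ for **every** $\mu$, for both $l_0$-MCC and MB-$l_0$-MCC. For Gaussian $\Phi$ the iterates are almost surely bounded under any noise.

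### B. Sufficient condition for recovery under Gaussian and Rademacher sensing matrices

Boundedness does not imply accuracy. To quantify accuracy, call $B$ cyclically consecutive rows a *block*. Besides the weight error, we control the root-mean-square a priori error
$$\mathcal E(i)=\Big(\frac1B\sum_{j=i}^{i+B-1}\big(\phi^T(j)(w(j)-x)\big)^2\Big)^{1/2}.$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$, and for each $\eta\in(0,1)$ there are $A,c>0$, with the following property. Let $k\ge1$ be an integer, let $B=\lceil Ak\log N\rceil$, and let $\Phi$ be Gaussian or Rademacher with $2B\le M\le N$. With probability at least $1-1/N$, the bound (5) holds simultaneously for all signals, noise vectors and parameters satisfying (a)–(d).*

*(a) Signal: $K\le ck$ and $\sigma_a\|x\|\le\sigma(0)$.*

*(b) Parameters:*
$$\Big(1-\frac{\mu\sigma_a^2}{10}\Big)\sigma(i)\le\sigma(i+1)\le\sigma(i),\qquad 0<\beta\le\frac{\sigma_a\sqrt k}{\sigma(0)},\qquad\lambda(i)=\frac{\sigma_a\sigma(i)}{\beta\sqrt k}.$$

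*(c) Noise: for some $\tau\ge0$ and $\epsilon\in(0,1]$, each block has at most $\epsilon B$ entries with $|v(j)|>\tau$, and for all $i$*
$$\nu(i):=\tau+\epsilon\sqrt{\log(e/\epsilon)}\,\sigma(i)\le c_0\sigma(i).$$

*(d) Step size:*
$$0<\mu\sigma_a^2\le c\min\Big\{\frac1{\sqrt{Nk\log^3N}},\ \frac{\sqrt k}N\Big\}.\tag{4}$$
*For the clipped attractor, the second term is omitted.*

*Under these conditions the iterates of (3) satisfy, for every $i\ge0$,*
$$\max\{\sigma_a\|w(i)-x\|,\ \mathcal E(i)\}\le C_0\Big(\sigma_a\|x\|e^{-\mu\sigma_a^2i/5}+\nu(i)\Big)+\eta\,\sigma(i).\tag{5}$$

*Remark 2:* Constant $\sigma$ and $\lambda$ are allowed in (b). The signal and the noise may be chosen after seeing $\Phi$, and the outliers may have any magnitude. The range (4) contains all of (1) when $C\le k\le N/(C\log^3N)$, for a constant $C$ depending on $\eta$.

### C. Proof of Theorem 2

Divide $\Phi,y,v,\sigma,\tau$ by $\sigma_a$, and replace $(\mu,\lambda)$ by $(\mu\sigma_a^2,\lambda/\sigma_a^2)$. The iterates do not change, so we may assume $\sigma_a=1$. Then $\rho(i)=\mu\sigma(i)/\sqrt k$.

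Put $\ell=\log N$. Let $\chi=1$ for the original attractor and $\chi=1/N$ for the clipped one. Let $\delta$ be a sufficiently small absolute multiple of $\eta^2$, and take $A=\delta^{-2}$ and $c=\delta^3/2$. The letter $C$ denotes absolute constants, **independent of $\delta$**. Since $N\ge2B\ge2A$, both $N$ and $B$ are large. The hypotheses give
$$\frac{k\ell}B\le\delta^2,\quad\frac Kk\le\delta^2,\quad\beta\rho(i)B\le\mu B\le\delta,\quad\rho(i)B\sqrt{N\ell}\le\delta\sigma(i),\quad\chi\rho(i)N\le\delta\sigma(i).\tag{6}$$

Call $2B$ cyclically consecutive rows a *window*. The rows of a window are distinct and hence independent. The following standard estimates are proved in Appendix A. The absolute constant $C_1$ in (P4) is fixed in Step 1 and depends only on the constant in (P2).

**Lemma 1.** *With probability at least $1-4N^{-2}$, the following hold.*

*(P1) $\|\phi(j)\|\le2\sqrt N$ for all $j$.*

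*(P2) For every window, every column set $J$ and all subintervals $I_m$ of the window, the matrix $(\phi_m(j)\mathbf 1_{j\in I_m})_{j,\,m\in J}$ has norm at most $C\sqrt{B+|J|\ell}$.*

*(P3) For every nonempty subset $O$ of a block and all $u\in\mathbb R^N$, the rows indexed by $O$ satisfy*
$$\|\Phi_Ou\|\le C\sqrt{|O|\log(eB/|O|)}\,\|u\|+C\sqrt\ell\,\|u\|_1 .$$

*(P4) For every block $I$ and all $u$ with $\|u\|\le1$ and $\|u\|_1\le C_1\sqrt k$,*
$$\frac1B\sum_{j\in I}\psi_1(\phi^T(j)u)\,\phi^T(j)u\ge e^{-3/2}\|u\|^2-C\delta .$$

Write $h(i)=w(i)-x$. We measure only the part of $h$ that exceeds the size of its short-term fluctuations. Define, coordinatewise,
$$u^{(n)}=\mathrm{sgn}(h(nB))\,\big(|h(nB)|-R_n\big)_+,\qquad R_n=\rho(nB)B/32 .$$
For $i<0$ set $w(i)=0$, $p(i)=0$, $\sigma(i)=\sigma(0)$ and $\rho(i)=\rho(0)$, so that the weight recursion holds for all integers $i$. We prove by induction that
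$$\|u^{(n)}\|\le\sigma(nB),\qquad\|u^{(n)}\|_1\le C_1\sqrt k\,\sigma(nB).\tag{7}$$
By (a), this holds for $n=-1$ and $n=0$.

Assume (7) for $n-1$ and $n$, and let $t=nB$. Write $u,\sigma,\rho,R,\nu$ for the values at time $t$, and $u^+,\sigma_+,R_+$ for those at time $t+B$. By (b), $\sigma_+\ge(1-\mu B/10)\sigma$, and $\sigma(i)/\sigma\in[1/2,2]$ for $|i-t|\le B$.

Let $\langle\cdot\rangle$ denote the root mean square over $I=\{t,\dots,t+B-1\}$. By (P3), every vector $z$ satisfies
$$\langle\phi^T(i)z\rangle\le C\big(\|z\|+\sqrt{\ell/B}\,\|z\|_1\big).\tag{8}$$

The next lemma replaces the independence assumption. It is proved in Appendix B.

**Lemma 2.** *There is an event of probability at least $1-1/N$, determined by $\Phi$ and contained in the event of Lemma 1, on which (7) for $n-1$ and $n$ implies*
$$\big\langle\phi^T(i)(h(i)-u)\big\rangle\le C\delta\sigma .$$

The rest of the argument is deterministic on this event.

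**Step 1: all but $O(k)$ coordinates shrink.** Put
$$g=\mu\sum_{i\in I}p(i)\phi(i),\qquad D_m=\max_{I'}\Big|\mu\sum_{i\in I'}p(i)\phi_m(i)\Big|,$$
where $I'$ ranges over subintervals of $I$. By (P2) and $|p(i)|\le\sigma$, every column set $J'$ satisfies
$$\|D_{J'}\|\le C\mu\sigma\sqrt{B(B+|J'|\ell)}\le C\rho B\sqrt{k+\delta^2|J'|}.\tag{9}$$
Define
$$J=\Lambda\cup\{m:D_m>\rho B/128\}\cup\{m\notin\Lambda:|w_m(t)|>1/(4\beta)\}.$$
For small $\delta$, (9) shows that the second set has at most $Ck$ elements. On the third set $|u_m|\ge1/(8\beta)$, so it has at most $64\beta^2\sigma^2\le64k$ elements. Using (9) again, we obtain an absolute constant $C_2$, independent of $C_1$, such that
$$|J|\le C_2k,\qquad\sum_{m\in J}(D_m+2\rho B)^2\le C_2k\rho^2B^2.\tag{10}$$
Fix $C_1\ge1$ so that $(C_1^2-C_2)/8-C_2\ge C_1/10$.

We claim that
$$|u_m^+|\le(|u_m|-\rho B/8)_+\qquad(m\notin J).\tag{11}$$
For such $m$, (6) gives $|w_m(i)|\le1/(4\beta)+D_m+\rho B\le1/(2\beta)$ on $I$. By symmetry, suppose $w_m(t+B)>0$. Let $\hat w_m(i)$ be the result of applying only the attractor to $w_m(i)$. There are two cases.

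- Suppose $w_m(i)$ and $\hat w_m(i)$ are both positive throughout $I$. Each attraction then subtracts at least $\rho/4$. Hence $w_m(t+B)\le|u_m|+R+D_m-\rho B/4$, which gives (11).
- Otherwise, consider the last $i\in I$ at which one of them is nonpositive. There $\hat w_m(i)\le\rho$, and all later attractions are downward. Hence $w_m(t+B)\le\rho+D_m\le\rho B/64\le R_+$, so $u_m^+=0$.

**Step 2: an energy inequality.** Let $P=\{m\notin J:|u_m|>\rho B/8\}$. By (11), $u^+$ vanishes outside $J\cup P$. For $m\in P$,
$$(u_m^+)^2\le u_m^2-\rho B|u_m|/8\le u_m^2+2u_mg_m .$$

For $m\in J$, write $h_m(t+B)=h_m(t)+g_m-Z_m$, where $Z_m$ is the total attraction and $|Z_m|\le\rho B$. Let $Q(a)=(|a|-R)_+^2$. Then $(u_m^+)^2=Q(h_m(t+B)+\varsigma_m)$ for some $\varsigma_m$ with $|\varsigma_m|\le R-R_+\le\delta\rho B$. Since $Q'$ is 2-Lipschitz,
$$(u_m^+)^2\le u_m^2+2u_m(g_m-Z_m+\varsigma_m)+(D_m+2\rho B)^2 .$$
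Summed over $J$, each error term is at most $C\delta\mu B\sigma^2$:

- The squares sum to at most $C_2\mu^2B^2\sigma^2$, by (10).
- We have $\sum_J|u_m\varsigma_m|\le\delta\rho B\sqrt{C_2k}\,\sigma$ and $\sum_\Lambda|u_mZ_m|\le\rho B\sqrt K\sigma$.
- Let $m\in J\setminus\Lambda$. If $|w_m(t)|>D_m+\rho B$, then $w_m$ keeps its sign on $I$, so $u_mZ_m\ge0$. Otherwise $|u_mZ_m|\le(D_m+\rho B)^2$.

Let $u'$ be the restriction of $u$ to the complement of $J\cup P$. It has $\|u'\|\le\rho B\sqrt N$ and $\|u'\|_1\le C_1\sqrt k\sigma$. So (6) and (8) give $|g^Tu'|\le C\delta\mu B\sigma^2$. Altogether,
$$\|u^+\|^2\le\|u\|^2+2u^Tg+C\delta\mu B\sigma^2.\tag{12}$$
No term of order $\mu^2N$ appears in (12). That term is the origin of the restrictions (1).

**Step 3: descent.** Put $X_i=\phi^T(i)u$ and $\xi_i=\phi^T(i)(h(i)-u)$, so that $p(i)=\psi_{\sigma(i)}(v(i)-X_i-\xi_i)$. Let $O=\{i\in I:|v(i)|>\tau\}$. By (2),
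$$|p(i)+\psi_\sigma(X_i)|\le\begin{cases}\tau+|\xi_i|+\delta\sigma,&i\notin O,\\2\sigma,&i\in O.\end{cases}$$
The function $a\sqrt{\log(e/a)}$ increases on $(0,1]$, so (P3) and Cauchy–Schwarz give
$$\langle X_i\rangle\le C\|u\|+C\delta\sigma,\qquad\frac1B\sum_{i\in O}|X_i|\le C\epsilon\sqrt{\log(e/\epsilon)}\,\|u\|+C\delta\sigma .$$
Combining these bounds with Lemma 2 and with (P4) applied to $u/\sigma$ yields
$$\frac{u^Tg}{\mu B}\le-e^{-3/2}\|u\|^2+C\nu\|u\|+C\delta\sigma^2 .$$
Since $2e^{-3/2}>2/5$, Young's inequality and (12) give
$$\|u^+\|^2\le\big(1-\tfrac25\mu B\big)\|u\|^2+C_3\mu B(\nu^2+\delta\sigma^2)\tag{13}$$
with an absolute constant $C_3$.

**Step 4: closing the induction.** Take $c_0\le1$ and $\delta$ so small that $C_3(c_0^2+\delta)\le1/5$. Then (13) gives $\|u^+\|^2\le(1-\mu B/5)\sigma^2\le\sigma_+^2$.

If $|J\cup P|\le C_1^2k$, the $l_1$ bound in (7) follows from Cauchy–Schwarz. Otherwise $|P|>(C_1^2-C_2)k$. On $J$ we have $|u_m^+|\le|u_m|+D_m+2\rho B$. So (10), (11) and the choice of $C_1$ give
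$$\|u^+\|_1\le\|u\|_1+C_2k\rho B-|P|\rho B/8\le C_1\sqrt k\,\sigma(1-\mu B/10)\le C_1\sqrt k\,\sigma_+ .$$
This proves (7) for all $n$.

From one block to the next, $\nu^2+\delta\sigma^2$ is multiplied by at least $1-\mu B/5$. Induction in (13) therefore gives
$$\|u\|^2\le e^{-2\mu t/5}\|x\|^2+5C_3(\nu^2+\delta\sigma^2).$$
For $i\in I$, (6) and (9) give
$$\|h(i)\|\le\|u\|+(R+\rho B)\sqrt N+\|D\|\le\|u\|+C\delta\sigma .$$
Also $\mathcal E(t)\le\langle X_i\rangle+\langle\xi_i\rangle\le C\|u\|+C\delta\sigma$. Any $B$ consecutive times lie in two adjacent intervals of the form $I$. Over these, $\sigma(i)$, $\nu(i)$ and $e^{-\mu i/5}$ vary by bounded factors. Taking $C\sqrt\delta\le\eta$ proves (5). ∎

### D. Necessary condition on the step size

Strong attraction biases the nonzero coefficients, while weak attraction cannot remove the energy injected by large steps. The next result quantifies this conflict.

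**Theorem 3.** *Let $\sigma$ and $\lambda\ge0$ be constant. Let $\epsilon\in(0,1]$, $K\ge2500/\epsilon$ and $\beta\le\sigma_a\sqrt K/(3\sigma)$. Suppose that*

- *$x$ has exactly $K$ nonzero entries, each of modulus $\sigma/(\sigma_a\sqrt K)$;*
- *$\|\phi(j)\|^2\ge N\sigma_a^2/2$ for all $j$, and $\|\Phi x\|\le2\sigma\sqrt M$;*
- *at least $\epsilon M$ entries of $v$ have modulus $\sigma$.*

*If $\max\{\sigma_a\|w(i)-x\|,\mathcal E(i)\}\le\sqrt\epsilon\,\sigma/8$ for all large $i$, then*
$$\mu\sigma_a^2\le\frac{120}{\epsilon\sqrt{NK}}.$$

*Proof.* Normalize $\sigma_a=1$. The times with $|\phi^T(i)h(i)|>\sigma/2$ have upper density at most $\epsilon/2$. So on a set of times of lower density at least $\epsilon/2$, the residual has modulus in $[\sigma/2,3\sigma/2]$. At those times $|p(i)|\ge0.44\sigma$. The lower time average of $p(i)^2$ is therefore at least $\epsilon\sigma^2/12$.

Write the update as $h(i+1)=h(i)+\mu p(i)\phi(i)-\alpha(i)$, where $|\alpha_m(i)|\le\rho$. Put $\theta=\sigma/\sqrt K$ and $s=x/\theta$. Since $s^Th(i)$ is bounded, the upper time average of $s^T\alpha(i)$ is at most $\mu\sigma\|\Phi s\|_1/M\le2\mu\sigma\sqrt K$.

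For large $i$, at most $K/16$ coordinates have $|h_m(i)|>\theta/2$. Call them exceptional. All other support coordinates satisfy $\theta/2\le s_mw_m(i)\le1/(2\beta)$. For the original attractor, and for the clipped one with $\rho\le\theta$, it follows that
$$s^T\alpha(i)\ge\rho K\Big(\frac{15}{32}-\frac1{16}\Big)\ge\frac{\rho K}3.$$
Hence
$$\rho\le6\mu\sigma/\sqrt K.\tag{14}$$

The clipped case with $\rho>\theta$ cannot occur. In that case the exceptional coordinates contribute at least $-\sqrt{K/16}\,\|h(i)\|\ge-\theta K/32$. So $s^T\alpha(i)\ge\theta K/3$, which forces $\mu\ge1/6$. But at a large time with $|p(i)|\ge0.44\sigma$ we have $\|\mu p(i)\phi(i)\|\le\|w(i+1)\|+\|w(i)\|\le9\sigma/4$. This gives $\mu\le8/\sqrt N<1/6$, a contradiction.

Finally, square the inequality $\|h(i)+\mu p(i)\phi(i)\|\le\|h(i+1)\|+\rho\sqrt N$ and average over time. The terms $\|h(i)\|^2$ telescope, and (14) gives
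$$\frac{\mu^2N\epsilon\sigma^2}{24}\le\mu\sigma^2+\frac{\sigma\rho\sqrt N}4+\rho^2N\le\frac52\mu\sigma^2\sqrt{\frac NK}+\frac{36\mu^2\sigma^2N}K .$$
Since $36/K\le\epsilon/48$, the claim follows. ∎

*Remark 3:* Theorems 2 and 3 apply to the same instances. Take $x$ and $\beta$ as in Theorem 3. Let $v$ equal $\sigma$ on every $q$-th row and zero elsewhere, and set $\epsilon=1/(2q)$. For $B\ge q$, condition (c) holds with $\tau=0$ and outlier fraction $4\epsilon$, provided $q$ is a large absolute constant. For such $q$ and a small absolute $\eta$, the right side of (5) is eventually below $\sqrt\epsilon\sigma/8$. The conditions on $\Phi$ in Theorem 3 hold with high probability.

Thus, for $K\ge C$ and $CK\log N\le M\le N$, let $\mu^*$ be the supremum of the step sizes that reach this accuracy for some $\lambda$. With high probability,
$$\frac{1}{C\sqrt{NK}\log^{3/2}N}\le\mu^*\sigma_a^2\le\frac C{\sqrt{NK}} .$$
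This holds for the original algorithm when $K\ge\sqrt N$, and for the clipped algorithm without that restriction.

## V. Consequences for specific noise models

Fix $\eta=1/2$ and an absolute $\epsilon_0>0$ with $\epsilon_0\sqrt{\log(e/\epsilon_0)}\le c_0/2$. Take $\sigma(0)\ge\max\{\sigma_a\|x\|,2\tau/c_0\}$ and
$$\sigma(i)=\max\{\sigma(0)(1-\mu\sigma_a^2/10)^i,\ 2\tau/c_0\},$$
with the other parameters as in Theorem 2. If each block has at most $\epsilon_0B$ noise entries above $\tau$ in modulus, then (5) gives
$$\sigma_a\|w(i)-x\|\le C\big(\sigma(0)e^{-\mu\sigma_a^2i/10}+\tau\big).\tag{15}$$

### A. Adversarial outliers

Let $CK\log N\le M\le N$, and take the largest $k$ with $2B\le M$. Then $B\ge M/4$, so **any** $\epsilon_0M/4$ measurements may be corrupted arbitrarily. If the others are exact, then $\tau=0$ and $w(i)\to x$ linearly.

When $M$ is of order $K\log N$ and $K\ge\sqrt N$, the largest step size in (4) halves the bound (15) every $O(\sqrt{NK}\log^{3/2}N)$ updates. Under (1), the same bound takes at least order $N$ updates to halve.

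### B. Gaussian mixture and $\alpha$-stable noise

Let the entries of $v$ be independent with $\Pr(|v(j)|>\tau)\le\epsilon_0/2$. By Chernoff's bound, the block condition fails with probability at most $Me^{-\epsilon_0B/6}$. Hence (15) holds with $k=\lceil K/c\rceil$ for every $M\in[2B,N]$, and the limiting error is controlled by a fixed quantile of the noise. This covers both noise models simulated in [5], including the infinite-variance case excluded from its analysis.

## VI. Conclusion

With reused data, $l_0$-MCC is bounded at every step size. From order $K\log N$ measurements with a constant fraction of outliers, it recovers sparse signals at step sizes that can be polynomially larger than $2/(N\sigma_a^2)$. The step-size range of this guarantee is optimal up to a factor $\log^{3/2}N$ when $K\ge\sqrt N$, and for all sufficiently large $K$ with clipping.

The constants are not optimized, and choosing $\lambda$ requires an upper bound on $K$. We do not know whether the term $\sqrt k/N$ is necessary for the original attractor. Theorem 3 also leaves open the behavior for much larger $\beta$.

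## Appendix A: Proof of Lemma 1

The entries satisfy $Ee^{s\phi_m(j)}\le e^{s^2/2}$. We show that each property fails with probability at most $N^{-2}$.

**(P1).** This is trivial for Rademacher entries. For Gaussian entries it follows from the chi-square tail bound.

**(P2).** Let $X$ be an $a\times n$ submatrix of $\Phi$ with a fixed set of entries replaced by zero. Taking $1/4$-nets of the two unit spheres gives
$$\Pr(\|X\|>s)\le2\cdot9^{a+n}e^{-s^2/8}.\tag{16}$$
For $|J|=n\ge1$ there are at most $N^{1+3n}$ choices of window, columns and intervals. A union bound with $s=C\sqrt{B+n\ell}$ proves (P2).

**(P3).** Put $H=|O|\log(eB/|O|)$. A block has at most $e^H$ subsets of size $|O|$. So (16) and a union bound give $\|\Phi_{O,J}\|\le C\sqrt{H+|J|\ell}$ for all $O$ and $J$.

Split $u$ into groups of $n=\lceil H/\ell\rceil$ coordinates in decreasing order of modulus. The Euclidean norms of the groups sum to at most $\|u\|+\|u\|_1/\sqrt n$. Hence $\|\Phi_Ou\|\le C\sqrt{n\ell}\,\|u\|+C\sqrt\ell\,\|u\|_1$. Now use $n\ell\le H+\ell$ and $\|u\|\le\|u\|_1$.

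**(P4).** The function $f(a)=a^2e^{-a^2/2}$ is 1-Lipschitz, takes values in $[0,1]$, and vanishes at zero. For $X=\phi^T(j)u$ we have $EX^4\le3\|u\|^4$. Jensen's inequality under the law weighted by $X^2$ then gives $Ef(X)\ge e^{-3/2}\|u\|^2$.

By symmetrization and the contraction principle [14, Lemma 6.3 and Theorem 4.12], the expected supremum over $u$ of the deviation of the block average from its mean is at most
$$4C_1\sqrt k\;E\Big\|\frac1B\sum_{j\in I}\phi(j)\Big\|_\infty\le4C_1\sqrt{\frac{2k\log(2N)}B}\le C\delta .$$
By the bounded differences inequality, the supremum exceeds its expectation by $\sqrt{2\ell/B}\le2\delta$ with probability at most $N^{-4}$. A union bound over blocks finishes the proof. ∎

## Appendix B: Proof of Lemma 2

We compare the algorithm with reference recursions that start at zero and have prescribed scalar coefficients. A reference iterate is independent of the next row. We show that, on most coordinates, the true iterate is close to one of $e^{CB\ell}$ such references.

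### 1) The scalar maps

For $r>0$ and $\kappa\ge0$, let
$$F_{r,\kappa}(a)=a-\mathrm{sgn}(a)(r-\kappa|a|)_+,\qquad T_{r,\kappa}(a)=\mathrm{sgn}(a)\big(F_{r,\kappa}(|a|)\big)_+ .$$
These are the original and the clipped attraction maps. Both move a point by at most $r$. The map $T$ is nondecreasing and $(1+\kappa)$-Lipschitz, and $|T(a)|\le|a|$. Moreover,
$$|T_{r,\kappa}(a)-T_{r',\kappa'}(a)|\le|r-r'|+|\kappa-\kappa'||a|,\tag{17}$$
$$|F_{r,\kappa}(a)-T_{r,\kappa}(b)|\le\max\{(1+\kappa)|a-b|,\ r\}.\tag{18}$$

Inequality (17) is immediate. For (18), it suffices by symmetry to treat $0<a<r/(1+\kappa)$, since $F(a)=T(a)$ for all other $a\ge0$. Here $F(a)=(1+\kappa)a-r\in(-r,0)$ and $T(a)=0$. If $T(b)>0$, then $0<T(b)-F(a)\le(1+\kappa)(b-a)$. If $T(b)\le0$, the difference has modulus at most $\max\{r,|T(b)-T(a)|\}$.

### 2) Reference recursions

Let $\Theta$ be an $N^{-4}$-net, in the maximum norm, of the set of sequences $(q_j,r_j,\kappa_j)_{0\le j<2B}$ with
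$$|q_j|\le2\sqrt k,\qquad \tfrac12\le r_j\le2,\qquad0\le\kappa_j\le\frac1{4B}.\tag{19}$$
We choose $\Theta$ inside this set, with $\log|\Theta|\le CB\ell$.

Fix a window, with rows $\varphi_0,\dots,\varphi_{2B-1}$, and fix a point of $\Theta$. With $T_j=T_{r_j,\kappa_j}$, define
$$d_m^a(0)=a,\qquad d_m^a(j+1)=T_j(d_m^a(j))+q_j\varphi_{jm}.$$
Let $d(j)=(d_m^0(j))_{m\le N}$, and let
$$\gamma_m=d_m^{B/8}(B)-d_m^{-B/8}(B)\ge0 .$$

### 3) The initial value is forgotten

We estimate $\gamma_m$ by running the recursion backward, in the spirit of Siegmund's duality [15]. Each $z\neq0$ has a unique preimage $T_j^{-1}(z)$. Set $T_j^{-1}(0)=r_j/(1+\kappa_j)$. This inverse is strictly increasing and satisfies $(1+\kappa_j)|T_j^{-1}(z)|\ge|z|+r_j$.

For $b\in\mathbb R$, put $Y_B=b$ and $Y_j=T_j^{-1}(Y_{j+1}-q_j\varphi_{jm})$. For all but at most $B$ values of $b$, no argument of an inverse is zero. In that case $Y_0$ is the unique preimage of $b$ under the continuous monotone map $a\mapsto d_m^a(B)$. Therefore
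$$E\gamma_m=\int_{\mathbb R}\Pr(|Y_0|\le B/8)\,db .$$

Let $\pi_j=\prod_{l\le j}(1+\kappa_l)^{-1}$, which lies in $[3/4,1]$ for $j<B$. Iterating the inequality
$$(1+\kappa_j)|Y_j|\ge|Y_{j+1}|+r_j-\mathrm{sgn}(Y_{j+1})q_j\varphi_{jm}$$
gives
$$|Y_0|\ge\tfrac34|b|+\tfrac38B-W,\qquad W=\sum_{j<B}\pi_j\,\mathrm{sgn}(Y_{j+1})\,q_j\varphi_{jm}.$$
The variable $Y_{j+1}$ depends only on rows after $j$. Conditioning in reverse order gives $Ee^{sW}\le e^{2kBs^2}$. Hence
$$E\gamma_m\le\int_{\mathbb R}\exp\Big(-\frac{(B+3|b|)^2}{128kB}\Big)db\le7\sqrt{kB}\,e^{-B/(128k)}\le N^{-3}$$
once $A\ge640$. By Markov's inequality, $\Pr(\gamma_m>1/N)\le N^{-2}$.

The columns are independent, so the probability that at least $n$ of them have $\gamma_m>1/N$ is at most $N^nN^{-2n}=N^{-n}$. Take $n=\lceil CB\rceil$ and a union bound. With probability at least $1-N^{-2}$, every window and every point of $\Theta$ satisfy
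$$\#\{m:\gamma_m>1/N\}\le CB.\tag{20}$$

### 4) A reference iterate is nearly orthogonal to the next row

Suppose (P2) holds. If $|J|\le n$ and $n\ge B$, then for all $j\le 2B$,
$$\|d_J(j)\|\le4B\sqrt n+C\sqrt{B+n\ell}\,\sqrt{8kB}\le CB\sqrt n,\tag{21}$$
where we used $k\ell\le B$. In particular, $\|d(j)\|\le L:=CB\sqrt N$.

Without conditioning on (P2), define $U_j=\varphi_j^Td(j)\mathbf 1_{\|d(j)\|\le L}$. Given the earlier rows of the window, $U_j$ is sub-Gaussian with variance proxy $L^2$. So the conditional expectation of $\exp(U_j^2/(4L^2))$ is at most $\sqrt2$, and
$$\Pr\Big(\sum_{j=B}^{2B-1}U_j^2>4L^2s\Big)\le2^{B/2}e^{-s}.$$
Take $s=CB\ell$ and a union bound. Outside an event of probability $N^{-2}$, whenever (P2) holds, every window and every point of $\Theta$ satisfy
$$\Big(\frac1B\sum_{j=B}^{2B-1}(\varphi_j^Td(j))^2\Big)^{1/2}\le CB\sqrt{N\ell}.\tag{22}$$

The event of Lemma 2 is the intersection of (P1)–(P4), (20) and (22). It fails with probability at most $6N^{-2}\le1/N$.

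### 5) Comparison with the true trajectory

Use the window of times $i=t-B+j$, $0\le j<2B$. Each coordinate of $w(i)/\rho$ follows the scalar recursion with map $F$ (or $T$, if clipped) and parameters
$$\big(\mu p(i)/\rho,\ \rho(i)/\rho,\ \beta\rho(i)\big).$$
These satisfy (19). Choose a nearest point of $\Theta$. It depends on $\Phi$, which is harmless because (20)–(22) hold for all points of $\Theta$.

Call $m$ *bad* if $m\in\Lambda$, or $\gamma_m>1/N$, or $|w_m(t-B)|>\rho B/8$. Call it *good* otherwise. Off the support, the third condition implies $|u_m^{(n-1)}|>\rho B/16$. By (7) and (20), the number of bad coordinates is at most
$$n_*=CB+\frac{C\sqrt k\,\sigma}{\rho B}\ \ge B .$$
By (6) and $B\le N$,
$$\sqrt{\ell/B}\;\rho B\,n_*\le C\delta\sigma.\tag{23}$$

Let $m$ be good. Put $a=w_m(t-B)/\rho$ and $\Delta_j=|w_m(t-B+j)/\rho-d_m^a(j)|$. By (P1), $|d_m^a(j)|\le5N^2$. So by (17), rounding the parameters changes one step by at most $8N^{-2}$. For the original attractor, (18) gives
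$$\Delta_{j+1}\le\max\Big\{\Big(1+\frac1{4B}\Big)\Delta_j,\ 2\Big\}+8N^{-2}.$$
For the clipped attractor, the same holds with $0$ in place of $2$. Since $\Delta_0=0$ and $2B\le N$, we obtain $\Delta_j\le C\chi$ in both cases.

Monotonicity and the Lipschitz bound give $|d_m^a(j)-d_m^0(j)|\le2/N$ for $B\le j\le2B$. Define $\zeta(i)=h(i)-\rho\,d(i-t+B)$. For $i\in I$ we then have
$$|\zeta_m(i)|\le C\chi\rho\quad(m\text{ good}),\qquad|\zeta_m(i+1)-\zeta_m(i)|\le5\rho\quad(\text{all }m).\tag{24}$$
The second bound holds because the data terms of the two recursions cancel up to rounding.

Now decompose
$$h(i)-u=\rho\,d(i-t+B)+\big(\zeta(t)-u\big)+\big(\zeta(i)-\zeta(t)\big)_{\rm good}+\sum_{l=t}^{i-1}\big(\zeta(l+1)-\zeta(l)\big)_{\rm bad}.$$
We bound $\langle\phi^T(i)\,\cdot\,\rangle$ for each of the four terms, using (6) throughout.

1. By (22), the first term contributes at most $C\rho B\sqrt{N\ell}\le C\delta\sigma$.

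2. The second term is the fixed vector $(h(t)-u)-\rho d(B)$. By (21), its Euclidean norm is at most $C\rho B\sqrt N$. Its $l_1$ norm is at most $C\chi\rho N+\|u\|_1$ on the good coordinates, by (24), and at most $C\rho Bn_*$ on the bad ones, by (21). By (7), (8) and (23), it contributes at most $C\delta\sigma$.

3. By (24) and (P1), the third term contributes at most $C\chi\rho\max_i\|\phi(i)\|_1\le C\chi\rho N\le C\delta\sigma$.

4. Apply (8) to each of the at most $B$ increments in the last term. By (24) and (23), together they contribute at most $CB(\rho\sqrt N+\sqrt{\ell/B}\,\rho n_*)\le C\delta\sigma$.

Adding the four bounds proves the lemma. ∎
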